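\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\bbR{\mathbb{R}}
\newcommand\cC{\mathcal{C}}
\newcommand\cE{\mathcal{E}}
\newcommand\cF{\mathcal{F}}
\newcommand\cQ{\mathcal{Q}}
\newcommand\cR{\mathcal{R}}
\newcommand\cU{\mathcal{U}}
\newcommand\tcE{\tilde{\cE}}
\newcommand\ta{\tilde{a}}
\newcommand\Frob{\mathrm{Fr}}
\DeclareMathOperator{\sign}{sign}

\title[Interface Spaces Chosen Before the Coefficient]{Mortar-based Preconditioning with Interface Spaces Chosen Before the Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

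\begin{document}

\begin{abstract}
The condensed mortar preconditioner of Kalchev and Vassilevski tests jumps against an interface space, using the diagonal of the stiffness matrix as a weight. This paper asks whether one interface space, fixed in advance, can serve all diffusion coefficients. Lowest order elements are considered. The goal is a condition number bound in which the coefficient enters only through the $k$-th local Steklov eigenvalues, as it does for spaces built from local eigenvectors. On planar disk-like agglomerates this is achieved by replacing the weight with its square root. Polynomials of degree $4k-4$ then suffice, with a large constant. For faces with $n$ nodes, another fixed space, of dimension $m$ with $Ck\log^3(2n)\le m\le n$, loses only a factor of order $(n/m)\log(2n)$. On Cartesian meshes and for $k\ge2$, examples show that the dimension $4k-3$ is minimal on long faces and that the factor $n/m$ is unavoidable. They also show that a dimension of order $n$ is needed with any other power of the weight, and in three dimensions with every power. Random interface spaces attain the factor $n/m$ in both dimensions, with high probability for each given coefficient.

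\smallskip
\noindent\textsc{Key words.} mortar method, auxiliary space, BDDC, high contrast, Steklov eigenvalues, planar networks, random constraints

\smallskip
\noindent\textsc{Mathematics subject classification.} 65N55, 65F08, 65N30, 05C50
\end{abstract}

\maketitle

\section{Introduction}

The mortar-based preconditioner of Kalchev and Vassilevski \cite{KV} cuts a conforming finite element space along the faces between agglomerates and retains a few moments of each jump as constraints. The moments are taken against an interface space $\cF^H$ and are weighted by the diagonal of the stiffness matrix. The analysis in \cite{KV} asks $\cF^H$ to approximate traces of low energy, and other sufficient conditions are left for future work. Its high-contrast experiments, however, use plain polynomials. This suggests a question: \emph{can the interface space be fixed before the coefficient is known, and still be robust whenever a small adapted space is?}

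The standard route to robustness is to solve local eigenvalue problems \cite{MS,DNSS,PD}, and such local spaces can also be computed by randomized sampling \cite{BS}. Coefficient-weighted averages \cite{KR} avoid this work, but their analysis needs monotonicity assumptions on the coefficient \cite{PSS}. The closest constructions are the frugal constraints of \cite{HKLW} and the non-spectral enrichment of \cite[Section~5]{GLR}, which applies a coefficient-dependent edge solve to fixed functions. For general coefficients, both are supported by experiments. The recent algebraic mortar preconditioner of \cite{Alg} is again analyzed through an approximation property. We know of no earlier bound of the type below for a fixed interface space and unrestricted coefficients.

The idea used here is that a constraint has only to \emph{detect} a jump of low energy, not to approximate it. In the plane such jumps have a property that does not depend on the coefficient: up to a controlled error, they change sign few times. A fixed space can detect every vector with few sign changes. Weighting the moments by the \emph{square root} of the diagonal makes the detection take place in the norm in which the error is controlled.

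To describe the results, let $n$ bound the number of nodes on a face, and let $\Lambda_k$ be the largest reciprocal of a $k$-th positive local Steklov eigenvalue. Roughly, $\Lambda_k$ is independent of the contrast when at most $k$ separate conducting pieces reach the boundary of each agglomerate. Suppose for now that each agglomerate has boundedly many faces. Then $2k$ eigenvectors per face give a condition number $O(1+\Lambda_k)$.

The main contribution is Theorem~\ref{thm:fixed}. For lowest order elements on planar disk-like agglomerates, and with the square root weight, polynomials of degree $4k-4$ give the same bound for \emph{every} elementwise constant coefficient, up to a factor depending on $k$ and on the mesh of the faces. That factor is large, but another fixed space, of dimension $m$ with $Ck\log^3(2n)\le m\le n$, reduces it to $(n/m)\log(2n)$. With the original weight of \cite{KV}, polynomials are robust for planar media made of two materials (Theorem~\ref{thm:two}), but not of three. Theorem~\ref{thm:lower} shows on Cartesian meshes that the square root, the dimension $4k-3$, planarity, and the factor $n/m$ are all necessary.

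Section~\ref{sec:basics} fixes the notation, and Section~\ref{sec:eig} explains why $\Lambda_k$ is the right benchmark. The planar trace estimate is proved in Section~\ref{sec:traces}. Fixed and random interface spaces are treated in Sections~\ref{sec:fixed} and~\ref{sec:random}. Section~\ref{sec:examples} contains the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Basics}\label{sec:basics}

Unless stated otherwise, $c,C>0$ depend only on the shape regularity of the mesh. The Euclidean norm is $|\cdot|$, the $\ell^p$ norm is $|\cdot|_p$, and the spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\Frob}$.

\subsection{Model problem and agglomerates}

Let $\Omega\subset\bbR^d$, $d\in\{2,3\}$, be a Lipschitz polytope with a conforming shape regular mesh of simplices, squares, or cubes. Let $\cU^h\subset H^1_0(\Omega)$ be the piecewise linear or multilinear space, with nodal basis $\{\varphi_x\}$. The matrix $A$ represents $a(u,v)=(\kappa\nabla u,\nabla v)$, where $\kappa$ takes an arbitrary positive value $\kappa_\tau$ on each element $\tau$.

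The elements are partitioned into connected agglomerates $T$, with local forms $a_T$. On functions defined at the nodes of $T$, the form $a_T(v,v)$ is equivalent, with constants $c$ and $C$, to the network energy
\begin{equation}\label{eq:E}
E_T(v)=\sum_{\tau\subset T}c_\tau\sum_{xy\text{ edge of }\tau}(v(x)-v(y))^2,\qquad c_\tau=\kappa_\tau(\operatorname{diam}\tau)^{d-2}.
\end{equation}

The element facets between different agglomerates are grouped into \emph{faces} $F\in\Phi^H$, each lying between two agglomerates $T_+$ and $T_-$. A face is identified with the set of all its nodes that are not on $\partial\Omega$. Every face has at most $n$ nodes, and every agglomerate has at most $N$ faces. A node not on $\partial\Omega$ is an \emph{interface node} if it lies in at least two agglomerates, and a \emph{cross node} if it lies in at least three. The interface nodes of $T$ form the set $\Gamma_T$. The planar results use the following assumption.

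\smallskip
\noindent\textbf{(P)} \emph{$d=2$, every face is an arc, and every agglomerate is a closed topological disk whose intersection with $\partial\Omega$ is empty or connected.}

\subsection{Averaging and constraints}

Let $\cE^h=\prod_T\cU^h|_T\supset\cU^h$, with the form $\ta=\sum_Ta_T$. The jump of $v=(v_T)$ on a face is $[v]=v_{T_+}-v_{T_-}$. Put $D_T(x)=a_T(\varphi_x,\varphi_x)$ and $D=\sum_TD_T$. The transfer operator $\Pi\colon\cE^h\to\cU^h$ is
\[
(\Pi v)(x)=\sum_{T\ni x}\delta_T(x)v_T(x).
\]
It is either the \emph{arithmetic} average, as in \cite{KV}, or the \emph{stiffness} average $\delta_T=D_T/D$. Define $w=D$ at cross nodes and
\[
w=4\bigl(\delta_{T_-}^2D_{T_+}+\delta_{T_+}^2D_{T_-}\bigr)
\]
at the other interface nodes. For the arithmetic average, $w=D$ everywhere. For a set $X$ of interface nodes, write $\|v\|_X^2=\sum_{x\in X}w(x)v(x)^2$.

An interface space $\cF^H=\prod_F\cQ_F$, with $\cQ_F\subset\bbR^F$, and an exponent $\theta\in\bbR$ define the constraints
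\begin{equation}\label{eq:constr}
\sum_{x\in F}w(x)^\theta q(x)\,[v](x)=0\qquad\text{for all }q\in\cQ_F.
\end{equation}
Let $\tcE^h\subset\cE^h$ be the subspace on which \eqref{eq:constr} holds for all $F$. The method of \cite{KV}, in its fine-scale setting, has $\theta=1$. Changing $\theta$ only changes a diagonal matrix in the local mortar blocks, so the assembly property is unaffected. Static condensation needs linearly independent constraints on each agglomerate, as in \cite{KV}; the estimates below do not.

\subsection{Preconditioners}

Let $\tilde A$ represent $\ta$ on $\tcE^h$, and set
\[
\hat B^{-1}=\Pi\tilde A^{-1}\Pi^T,\qquad K=\sup_{0\ne v\in\tcE^h}\frac{a(\Pi v,\Pi v)}{\ta(v,v)},
\]
with $K=\infty$ if $\tilde A$ is singular. Since $\Pi$ is the identity on $\cU^h\subset\tcE^h$, the fictitious space lemma \cite{Xu} gives $A^{-1}\le\hat B^{-1}\le KA^{-1}$, and $K$ is the largest eigenvalue of $\hat B^{-1}A$. The rank of $\hat B^{-1}-A^{-1}$ is at most $\dim\cE^h-\dim\cU^h$. Hence $K$ equals the condition number whenever $\dim\cE^h<2\dim\cU^h$.

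\begin{remark}\label{rem:variants}
Upper bounds on $K$ cover the smoothed preconditioners of \cite{KV} as well. If $M+M^T-A$ is positive definite and $S=I-M^{-T}A$, then $S$ is a contraction in the $A$-norm, and these preconditioners can be written as
\[
B_{\rm add}^{-1}=A^{-1}-SA^{-1}S^T+\hat B^{-1},\qquad B_{\rm mult}^{-1}=A^{-1}+S(\hat B^{-1}-A^{-1})S^T.
\]
The preconditioned spectra therefore lie in $[1,K+1]$ and $[1,K]$. Also, $\hat B$ is the lumped form of BDDC \cite{LW}. Standard BDDC \cite{MDT} with the same constraints and averaging replaces $\Pi v$ by the discrete harmonic extension of its interface values. This does not increase the energy, so its condition number is at most $K$.
\end{remark}

\section{Local eigenvalues}\label{sec:eig}

The estimation of $K$ is first reduced to single faces. Write $E_F(v)=E_{T_+}(v_{T_+})+E_{T_-}(v_{T_-})$.

\begin{lemma}\label{lem:local}
If $\|[v]\|_F^2\le\mu E_F(v)$ for all $F$ and all $v\in\tcE^h$, then $K\le C(1+N\mu)$.
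\end{lemma}
\begin{proof}
A function of zero energy in $\tcE^h$ has no jumps, so it lies in $\cU^h$ and vanishes. Thus $\tilde A$ is nonsingular. The function $e=\Pi v-v$ is supported on interface nodes, and $\ta(e,e)\le C\sum_x\sum_TD_T(x)e_T(x)^2$. At an interface node that is not a cross node, $e_{T_\pm}=\mp\delta_{T_\mp}[v]$, so
\begin{equation}\label{eq:exact}
\sum_TD_T(x)e_T(x)^2=\tfrac14w(x)[v](x)^2.
\end{equation}
Any two agglomerates at a cross node $x$ are joined by a chain of faces containing $x$. Hence $|e_T(x)|$ is at most the sum of the boundedly many absolute jumps at $x$. It follows that $\ta(e,e)\le C\sum_F\|[v]\|_F^2\le CN\mu\,\ta(v,v)$.
\end{proof}

The trace condition in \cite{KV} has a principal submatrix of the local stiffness matrix on its right side. Such a submatrix is not dominated by the local energy, as constants show, so the full energies are used here.

Let $S_T$ be the Schur complement of $E_T$ on $\cU^h|_T$ with respect to $\Gamma_T$. Denote the \emph{positive} eigenvalues of the Steklov problem
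\begin{equation}\label{eq:steklov}
S_T\psi=\lambda\operatorname{diag}(w)\,\psi
\end{equation}
by $\lambda_1(T)\le\lambda_2(T)\le\cdots$, continuing the list with $\infty$. In addition, there is a simple zero eigenvalue exactly when $T$ does not meet $\partial\Omega$. For $k\ge1$, put
\[
\Lambda_k=\max_T\lambda_k(T)^{-1}.
\]
By the min-max principle, the number of eigenvalues below $\lambda>0$, zero included, is the largest dimension of a subspace of $\cU^h|_T$ whose nonzero members satisfy $E_T(v)<\lambda\|v\|_{\Gamma_T}^2$.

The at most $k$ eigenvectors that precede $\lambda_k(T)$ are called \emph{low}. If $\theta=1$ and $\cQ_F$ is spanned by the restrictions of the low eigenvectors of $T_\pm$, then $\|[v]\|_F$ is the distance from $[v]$ to $\cQ_F$. So Lemma~\ref{lem:local} applies with $\mu=2\Lambda_k$. This is the usual spectral bound, and it has the following converse.

\begin{proposition}\label{prop:bench}
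Let $Z$ be a set of interface nodes such that every element has a node that is in $Z$ or is not an interface node. For the stiffness average, let $Z$ also contain the cross nodes. Let $z=\max_T\#(Z\cap\Gamma_T)$. Then any choice of at most $r$ linear constraints on the jump across each face has $K\ge c\,\Lambda_{Nr+z+1}$.
\end{proposition}
\begin{proof}
Let $k=Nr+z+1$, assume $\Lambda_k>0$, and let $T$ attain it. The minimal energy extensions of the eigenvectors for $\lambda_1(T),\dots,\lambda_k(T)$ span a space of dimension $k$. It contains some $v_T\ne0$ that vanishes on $Z$ and whose extension $v$ by zero satisfies all constraints.

The function $e=\Pi v-v$ vanishes at a node of every element, so $\ta(e,e)\ge c\sum_{x,T'}D_{T'}(x)e_{T'}(x)^2$. At a cross node $x\in\Gamma_T\setminus Z$ the average is arithmetic, and $|e_{T'}(x)|\ge c|v_T(x)|$ for every $T'\ni x$. Together with \eqref{eq:exact}, this gives
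\[
4K\,\ta(v,v)\ge\ta(e,e)\ge c\|v_T\|_{\Gamma_T}^2\ge c\,\Lambda_k\,\ta(v,v).\qedhere
\]
\end{proof}

For the arithmetic average on square or cubic agglomerates of a Cartesian mesh with $H/h\ge2$, one can take $Z=\emptyset$.

\section{Traces on planar agglomerates}\label{sec:traces}

The next lemma is the basis of the planar results. Kwok et al.\ \cite[Lemma~3.1]{KLLOT} approximate a function on a general graph by one with $O(k)$ \emph{values}, with an error governed by the $k$-th eigenvalue. Here the number of \emph{changes of value} along the boundary has to be bounded, and this needs planarity. The proof passes to the Reeb tree of the function and uses the classical fact that packing and piercing numbers of subtrees agree \cite{GL}. For related spectral partitions of trees see \cite{Miclo}, and for sign properties of planar networks see \cite{CIM}.

\begin{lemma}[step approximation]\label{lem:step}
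Assume \textup{(P)}. For every $T$, $v\in\cU^h|_T$, and $k\ge1$, there is a function $\bar v$ on the nodes of $\partial T$ that changes value across at most $2k-2$ edges of $\partial T$ and satisfies
\[
\|v-\bar v\|_{\Gamma_T}^2\le\lambda_k(T)^{-1}E_T(v).
\]
\end{lemma}
\begin{proof}
The admissible functions $\bar v$ form a finite union of subspaces, so a best approximation exists. It therefore suffices to obtain the bound $\lambda^{-1}E_T(v)$ for each finite $\lambda\in(0,\lambda_k(T)]$. Assume that $v$ is not constant.

\emph{Step 1: the tree.} Split any square elements into two triangles, and extend the nodal values of $v$ piecewise linearly. Let $t_0<\dots<t_p$ be the distinct nodal values, and put $s_l=(t_{l-1}+t_l)/2$. The sets $\{v=s_l\}$ contain no nodes. Hence they consist of finitely many disjoint curves, each either a simple closed curve inside $T$ or a simple arc meeting $\partial T$ exactly at its two ends.

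Form a graph $\cR$ with one vertex for each component of the complement of these curves in $T$, and one edge for each curve. Every curve separates the disk, so $\cR$ is a tree. Give an edge at level $s_l$ the length $t_l-t_{l-1}$, and regard $\cR$ as a compact metric tree with distance $\rho$. Let $\pi x$ be the vertex whose component contains the node $x$. The following properties hold.
\begin{enumerate}
\item[(i)] There is a $1$-Lipschitz function $\hat v$ on $\cR$ with $\hat v(\pi x)=v(x)$. Indeed, $v$ maps each component into one interval of $\bbR\setminus\{s_l\}$. Assign to the component the unique $t_l$ in that interval, and interpolate linearly along the edges of $\cR$.
\item[(ii)] For a mesh edge $xy$, $\rho(\pi x,\pi y)\le|v(x)-v(y)|$, since the edge crosses each intermediate level once and no other level.
\item[(iii)] A walk around $\partial T$ crosses each curve at most twice.
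\item[(iv)] All nodes of $T\cap\partial\Omega$ have the same image, since this set is connected and $v$ vanishes on it.
\end{enumerate}
For a continuous piecewise linear function $\phi$ on $\cR$, define
\[
\hat M(\phi)=\|\phi\circ\pi\|_{\Gamma_T}^2,\qquad
\hat E(\phi)=\sum_{\tau\subset T}c_\tau\sum_{xy}\rho(\pi x,\pi y)\int_{[\pi x,\pi y]}|\phi'|^2,
\]
where the sums are those of \eqref{eq:E} and $[\pi x,\pi y]$ is the geodesic. Both forms are additive over functions with disjoint supports. The Cauchy--Schwarz inequality gives $E_T(\phi\circ\pi)\le\hat E(\phi)$. By (ii), $\hat E(\phi)\le E_T(v)$ whenever $\phi$ is $1$-Lipschitz.

\emph{Step 2: choosing $k$ points.} Call a compact connected set $U\subset\cR$ \emph{bad} if some $\phi$ vanishing outside $U$ has $\hat E(\phi)<\lambda\hat M(\phi)$. There are no $k+1$ pairwise disjoint bad sets. Otherwise the corresponding functions $\phi\circ\pi$ would span a space of dimension $k+1$ on which $E_T<\lambda\|\cdot\|_{\Gamma_T}^2$. If $T$ does not meet $\partial\Omega$, this is impossible because at most $k$ eigenvalues lie below $\lambda$. If it does, then by (iv) at least $k$ of the functions belong to $\cU^h|_T$, while at most $k-1$ eigenvalues lie below $\lambda$.

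Consequently, there are points $r_1,\dots,r_k\in\cR$ such that each bad set contains one of them. To see this for a finite family of bad sets, root the tree, and call the point of a set nearest to the root its top. Select a set whose top is farthest from the root. This top belongs to every member of the family that meets the selected set. Discard those members and repeat. The selected sets are disjoint, so at most $k$ tops are used. The statement for all bad sets follows from the compactness of $\cR^k$.

Let $f=\min_i\rho(\cdot,r_i)$ and $\varepsilon>0$. The set $\{f\ge\varepsilon\}$ has finitely many components, and none is bad. Summing over them gives
\[
\lambda\hat M((f-\varepsilon)_+)\le\hat E((f-\varepsilon)_+)\le E_T(v).
\]
Letting $\varepsilon\to0$ yields $\hat M(f)\le\lambda^{-1}E_T(v)$.

\emph{Step 3: rounding.} Assign each point of $\cR$ to its nearest $r_i$, breaking ties by the least index. If a point is assigned to $r_i$, so is the whole geodesic from it to $r_i$. The classes are thus connected, and at most $k-1$ edges of $\cR$ join vertices of different classes. Put $\bar v(x)=\hat v(r_i)$ when $\pi x$ is assigned to $r_i$. By (iii), $\bar v$ changes value across at most $2k-2$ edges of $\partial T$. By (i), $|v(x)-\bar v(x)|\le f(\pi x)$, so $\|v-\bar v\|_{\Gamma_T}^2\le\hat M(f)$.
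\end{proof}

Order the nodes of a face along its arc. Let $\cC_s$ be the set of vectors $y\in\bbR^F$ for which $F$ splits into at most $s+1$ intervals, with $y\ge0$ or $y\le0$ on each. Multiplication by a positive diagonal matrix preserves $\cC_s$.

\begin{corollary}\label{cor:jump}
Assume \textup{(P)}. For every $v\in\cE^h$, $k\ge1$, and face $F$, there is $\bar\jmath\in\cC_{4k-4}$ with $\|[v]-\bar\jmath\|_F^2\le2\Lambda_kE_F(v)$.
\end{corollary}
\begin{proof}
Take $\bar\jmath=\bar v_{T_+}-\bar v_{T_-}$, which changes value at most $4k-4$ times along $F$.
\end{proof}

\section{Fixed interface spaces}\label{sec:fixed}

For a subspace $\cQ\subset\bbR^F$ with Euclidean orthogonal projection $P$, define
\[
\gamma_s(\cQ)=\min_{0\ne y\in\cC_s}\frac{|Py|}{|y|}.
\]
This number does not involve the coefficient. Its positivity takes the place of an approximation property.

\begin{proposition}[detection]\label{prop:detect}
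Assume \textup{(P)} and $\theta=\frac12$. If $\gamma_{4k-4}(\cQ_F)\ge\gamma>0$ for all $F$, then $K\le C(1+N\gamma^{-2}\Lambda_k)$ for every coefficient.
\end{proposition}
\begin{proof}
Let $v\in\tcE^h$, take $\bar\jmath$ from Corollary~\ref{cor:jump}, and put $y=w^{1/2}[v]$ and $\bar y=w^{1/2}\bar\jmath\in\cC_{4k-4}$. Since $\theta=\frac12$, the constraints say that $Py=0$. Hence
\[
\gamma|\bar y|\le|P\bar y|=|P(\bar y-y)|\le|y-\bar y|.
\]
Thus $\|[v]\|_F^2=|y|^2\le4\gamma^{-2}|y-\bar y|^2\le8\gamma^{-2}\Lambda_kE_F(v)$, and Lemma~\ref{lem:local} applies.
\end{proof}

Two spaces with $\gamma_s>0$ are given next. Polynomials on a face are polynomials in the arc length $\xi$. Let $R\ge1$ bound, on every face, the arc length between the first and last nodes divided by the smallest node spacing. On quasi-uniform meshes, $R$ is of order $n$.

\begin{lemma}\label{lem:poly}
For each $y\in\cC_s$ there is a polynomial $q$ of degree at most $s$ with $qy\ge0$ and $1\le|q|\le(2R)^s$ at the nodes of $F$. Hence the polynomials of degree at most $s$ have $\gamma_s^{-2}\le n(2R)^{2s}$.
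\end{lemma}
\begin{proof}
Merge neighboring intervals of equal sign, and let $\zeta_l$ be the midpoints of the gaps between the remaining intervals. If $\Delta$ is the smallest node spacing, then $q=\pm\prod_l2(\xi-\zeta_l)/\Delta$ has the stated properties. Finally, $|Py|\ge q\cdot y/|q|\ge|y|_1/(\sqrt n\,(2R)^s)$ and $|y|_1\ge|y|$.
\end{proof}

The second construction combines a random subspace of Garnaev--Gluskin type \cite{GG} with a random sketch of dyadic sums. It uses the matrix deviation inequality \cite[Theorem~9.1.1]{Ver}: for an $m\times p$ standard Gaussian matrix $G$, a standard Gaussian vector $g$, and a bounded set $X\subset\bbR^p$,
\begin{equation}\label{eq:dev}
\mathbb E\sup_{x\in X}\bigl||Gx|-\sqrt m\,|x|\bigr|\le C\,\mathbb E\sup_{x\in X}|g\cdot x|.
\end{equation}
Put $L=1+\lceil\log_2n\rceil$.

\begin{lemma}\label{lem:univ}
There is an absolute constant $C_0$ with the following property. For each $m\le n$ there is a space $\cQ\subset\bbR^F$ of dimension at most $m$, depending only on $m$, $n$, and $\#F$, such that $\gamma_s(\cQ)^{-2}\le CnL/m$ for all $s$ with $C_0(s+1)L^3\le m$.
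\end{lemma}
\begin{proof}
Assume $m\ge2$. Let the rows of $J$ be the indicator vectors of the dyadic intervals of lengths $1,2,\dots,2^{L-1}$, restricted to $F$. Each column of $J$ has norm $\sqrt L$. Let $G_1,G_2$ be standard Gaussian matrices with $\lfloor m/2\rfloor$ rows, and let $\cQ$ be spanned by the rows of $G_1$ and $G_2J$.

Apply \eqref{eq:dev} to the Euclidean unit ball, to the $\ell^1$ unit ball, and to the image of the latter under $J$. The right sides are at most $C\sqrt n$, $C\sqrt L$, and $CL$. By Markov's inequality, with probability at least $\frac12$, all $u\in\bbR^F$ satisfy
\begin{equation}\label{eq:events}
\begin{gathered}
|G_1u|\le C\sqrt n\,|u|,\qquad
\sqrt m\,|u|\le C\bigl(|G_1u|+\sqrt L\,|u|_1\bigr),\\
\sqrt m\,|Ju|\le C\bigl(|G_2Ju|+L|u|_1\bigr).
\end{gathered}
\end{equation}
Fix such matrices.

Let $y\in\cC_s$. Choose $\sigma\in\{\pm1\}^F$, constant on each of at most $s+1$ intervals, with $\sigma\cdot y=|y|_1$. Every interval is a disjoint union of at most $2L$ dyadic intervals. For $u\perp\cQ$ it holds that $G_2Ju=0$, so
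\[
|\sigma\cdot u|\le\sqrt{2(s+1)L}\;|Ju|\le C\sqrt{(s+1)L^3/m}\;|u|_1\le\tfrac12|u|_1
\]
if $C_0$ is large. By the duality of $\ell^1$ and $\ell^\infty$, there is $q\in\cQ$ with $|q-\sigma|_\infty\le\frac12$. Then
\[
\tfrac12|y|_1\le q\cdot y=q\cdot Py\le\tfrac32\sqrt n\,|Py|.
\]
Since $G_1y=G_1Py$, the first line of \eqref{eq:events} now gives $\sqrt m\,|y|\le C\sqrt{nL}\,|Py|$.
\end{proof}

\begin{theorem}[one space for all coefficients]\label{thm:fixed}
Assume \textup{(P)}, and let $\theta=\frac12$ and $k\ge1$.
\begin{enumerate}
\item[(a)] If every $\cQ_F$ contains the polynomials of degree at most $4k-4$, then for every coefficient
\[
K\le C\bigl(1+Nn(2R)^{8k-8}\Lambda_k\bigr).
\]
\item[(b)] If $4C_0kL^3\le m\le n$ and the $\cQ_F$ are the spaces of Lemma~\ref{lem:univ}, then for every coefficient
\[
K\le C\Bigl(1+N\,\frac{nL}{m}\,\Lambda_k\Bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
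Combine Proposition~\ref{prop:detect} with Lemmas~\ref{lem:poly} and~\ref{lem:univ}.
\end{proof}

Proposition~\ref{prop:bench} turns this into a direct comparison with adapted spaces.

\begin{corollary}\label{cor:compete}
Assume \textup{(P)}, and let $z$ be as in Proposition~\ref{prop:bench}. Let $K_r(\kappa)$ be the infimum of $K$ over all choices of at most $r$ constraints per face, made with full knowledge of $\kappa$ and with the same $\Pi$. For $k=Nr+z+1$, the fixed spaces of Theorem~\ref{thm:fixed} satisfy, for all $\kappa$,
\[
K\le CNn(2R)^{8k-8}K_r(\kappa)\quad\text{in case \textup{(a)}},\qquad
K\le CN\frac{nL}{m}K_r(\kappa)\quad\text{in case \textup{(b)}}.
\]
\end{corollary}

\begin{remark}
For the arithmetic average, $\theta=\frac12$ means imposing unweighted moments after the symmetric diagonal scaling of $A$. Powers of the coefficient are familiar in \emph{averaging} weights, where any exponent of at least $\frac12$ can be used \cite{DSW}. For constraints, Theorem~\ref{thm:lower}(a) leaves only $\frac12$.
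\end{remark}

The original weight still suffices for two materials, in any arrangement and at any contrast.

\begin{theorem}[two materials]\label{thm:two}
Assume \textup{(P)}, and use the arithmetic average and $\theta=1$. Let every $\cQ_F$ contain the polynomials of degree at most $4k-4$. If $\kappa$ takes at most two values, then
\[
K\le CN\bigl(n^2+n(2R)^{8k-8}\Lambda_k\bigr).
\]
\end{theorem}
\begin{proof}
Scale the two values to $1$ and $\eta\ge1$. Split a face $F$ into the set $F_\eta$ of nodes that touch an element with value $\eta$ and the remainder $F_1$. Then $c\eta\le w\le C\eta$ on $F_\eta$ and $w\le C$ on $F_1$.

For $v\in\tcE^h$, put $j=[v]$. Take $\bar\jmath$ from Corollary~\ref{cor:jump}, and take $q$ for $\bar\jmath$ from Lemma~\ref{lem:poly}. The constraint for $q$ gives
\[
\sum_Fw|\bar\jmath|\le\sum_Fwq\bar\jmath=\sum_Fwq(\bar\jmath-j)\le C(2R)^{4k-4}\sqrt{n\eta}\,\|j-\bar\jmath\|_F.
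\]
Since $\|\bar\jmath\|_{F_\eta}^2\le C\eta^{-1}(\sum_Fw|\bar\jmath|)^2$, it follows that $\|j\|_{F_\eta}^2\le Cn(2R)^{8k-8}\Lambda_kE_F(v)$.

The constraint for the constant polynomial gives $\min j\le0\le\max j$. All $c_\tau$ are at least $1$, so summing differences along $F$ yields $(\max j-\min j)^2\le2nE_F(v)$. Thus $\|j\|_{F_1}^2\le Cn^2E_F(v)$, and Lemma~\ref{lem:local} completes the proof.
\end{proof}

\section{Random interface spaces}\label{sec:random}

If the space has only to succeed with high probability for each given coefficient, neither planarity nor the factor $L$ is needed. With the square root weight, the face estimate becomes a bound for a random section of an ellipsoid. The probabilistic argument is the standard one from randomized range finding \cite{HMT}; see also \cite{HKNPU}. Unlike in \cite{BS}, the random vectors are themselves the interface basis, and no local operator is applied to them.

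Two known facts are used; see \cite[Theorem~II.13]{DS} and \cite[Propositions~10.1 and~10.3]{HMT}. Let $G$ be a standard Gaussian matrix with $m$ rows, let $Y$ have $p\le m$ orthonormal columns, and let $V$ be any matrix of compatible size. For $t>0$, each of the inequalities
\begin{equation}\label{eq:gauss}
\sigma_{\min}(GY)\ge\sqrt m-\sqrt p-t,\qquad\|GV\|\le(\sqrt m+t)\|V\|+\|V\|_{\Frob}
\end{equation}
fails with probability at most $e^{-t^2/2}$.

\begin{theorem}[random constraints]\label{thm:random}
Let $d\in\{2,3\}$, $\theta=\frac12$, and $m\ge32k$. Let each $\cQ_F$ be spanned by $m$ independent standard Gaussian vectors. For each given coefficient, with probability at least $1-2\,\#\Phi^H e^{-m/32}$,
\[
K\le C\Bigl(1+N\Lambda_k+\frac Nm\,\Theta_k\Bigr),\qquad
\Theta_k=\max_T\sum_{j=k}^{k+n-1}\frac1{\lambda_j(T)}\le n\Lambda_k.
\]
\end{theorem}
\begin{proof}
Fix $F$, and let $G$ have the Gaussian vectors as rows. Choose eigenvectors $\psi$ of \eqref{eq:steklov} that are orthonormal for $\|\cdot\|_{\Gamma_T}$. Let $Y$ be an orthonormal basis of the span of the vectors $w^{1/2}\psi|_F$, for the at most $2k$ low eigenvectors of $T_\pm$. Let $V_\pm$ have the columns $\lambda_j^{-1/2}w^{1/2}\psi_j|_F$, $j\ge k$, from $T_\pm$, and put $V=(I-YY^T)[V_+,-V_-]$.

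Each $V_\pm$ consists of at most $n$ rows of a matrix with singular values $\lambda_j(T_\pm)^{-1/2}$, $j\ge k$. Hence $\|V\|^2\le2\Lambda_k$ and $\|V\|_{\Frob}^2\le2\Theta_k$. Expanding the two traces of $v\in\tcE^h$ in eigenvectors gives
\[
w^{1/2}[v]=Y\alpha+V\beta,\qquad|\beta|^2\le E_F(v).
\]
The constraints read $GY\alpha=-GV\beta$. If \eqref{eq:gauss} holds with $t=\sqrt m/4$, then
\[
|\alpha|\le\bigl(\tfrac52\|V\|+2m^{-1/2}\|V\|_{\Frob}\bigr)|\beta|,
\]
and therefore $\|[v]\|_F^2\le C(\Lambda_k+\Theta_k/m)E_F(v)$ for all $v\in\tcE^h$. Take a union bound over the faces and apply Lemma~\ref{lem:local}.
\end{proof}

\begin{remark}
The loss is smaller than $n/m$ when the eigenvalues grow. For example, if $\lambda_j(T)\ge j/(k\Lambda_k)$ for all $T$ and $j\ge k$, then $\Theta_k/m\le(k/m)(1+\log n)\Lambda_k$.
\end{remark}

\section{Counterexamples}\label{sec:examples}

\subsection{Setting}

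Let $\Omega$ be a box of $4\times3$ square agglomerates, or of $4\times3\times3$ cubic ones. Each consists of $\ell^d$ unit cells, with $\ell\ge7$. Let $F$ be the face between the two interior agglomerates $T_\pm$. Here $n=(\ell+1)^{d-1}$, assumption (P) holds when $d=2$, and $K$ is the condition number of $\hat B^{-1}A$. Either average may be used. Put
\[
\nu=\lfloor(\ell-1)/2\rfloor^{d-1}\ge cn.
\]

A cell of $T_\pm$ is described by its depth, counted from $F$, and by $d-1$ tangential indices, all in $\{1,\dots,\ell\}$. A \emph{site} is a pair of cells of depth $1$ that face each other across $F$ and whose tangential indices are even and at most $\ell-1$. There are $\nu$ sites, and no two share a node. In each of $T_\pm$, the \emph{link} of a site is the cell of depth $2$ behind it. The \emph{rail} is the set of cells of depth $3$ with tangential indices in $\{2,\dots,\ell-1\}$.

The coefficients below depend on a parameter $\eta\to\infty$. They satisfy $\kappa\ge1$, with $\kappa=1$ wherever no other value is specified. Both cells of site $i$ have the same value $\kappa_i$, and all other cells touching the interface have the value $1$. The two averages therefore coincide. At the nodes of site $i$ on $F$, the weight is
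\[
w_i=b_d(\kappa_i+2^{d-1}-1),
\]
with $b_d>0$ depending only on $d$. A \emph{cluster} in $T_\pm$ is a maximal set of its cells with $\kappa>1$ that is connected through shared nodes.

\begin{lemma}\label{lem:cluster}
Suppose that each of $T_\pm$ has between $1$ and $k$ clusters, and that $\max\kappa/\min\kappa$ stays bounded on each cluster as $\eta\to\infty$. Then $\Lambda_k$ stays bounded.
\end{lemma}
\begin{proof}
The eigenvalues of the other agglomerates do not depend on $\eta$. On $T=T_\pm$, let $v$ vanish at one chosen node of each cluster. Summing differences along paths shows that $v(x)^2=O(E_T(v))$ at all nodes. Paths inside a cluster give $\kappa_iv(x)^2=O(E_T(v))$ on each site $i$ with $\kappa_i>1$. Thus $\|v\|_{\Gamma_T}^2=O(E_T(v))$, uniformly in $\eta$, on a subspace of codimension at most $k$. The min-max principle gives the claim.
\end{proof}

All test functions $v$ below vanish outside $T_\pm$ and at all interface nodes outside the sites, and they are constant on each site cell. Let $j_i$ be the jump at site $i$. Define a functional $g_i$ on $\cQ_F$ by summing over the nodes of site $i$ on $F$. Then
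\begin{equation}\label{eq:test}
v\in\tcE^h\iff\sum_iw_i^\theta j_ig_i=0,\qquad\text{and}\qquad
a(\Pi v,\Pi v)\ge\frac12\sum_i\kappa_ij_i^2.
\end{equation}
The inequality holds because $\Pi v$ has slope $|j_i|/2$ on both cells of site $i$.

\subsection{Lower bounds}

\begin{theorem}[sharpness]\label{thm:lower}
Consider the setting above. In \textup{(a)--(c)}, the space $\cQ_F$ and the exponent $\theta$ are fixed before the coefficient.
\begin{enumerate}
\item[(a)] If $\theta\ne\frac12$ and $\dim\cQ_F<\nu$, there are coefficients with at most three values for which $\Lambda_2$ stays bounded and $K\to\infty$.
\item[(b)] If $d=2$, $\theta=\frac12$, $k\ge2$, $\ell\ge8k-5$, and $\dim\cQ_F\le4k-4$, there are coefficients for which $\Lambda_k$ stays bounded and $K\to\infty$.
\item[(c)] If $d=3$, $\theta=\frac12$, and $\dim\cQ_F<\lfloor(\ell-5)/2\rfloor\lfloor(\ell-1)/6\rfloor$, there are coefficients for which $\Lambda_2$ stays bounded and $K\to\infty$.
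\item[(d)] Let $1\le m<\nu/2$. Consider any deterministic or randomized rule that selects at most $m$ linear constraints on the jump across $F$, knowing $\kappa$ only on the cells that touch the interface. There is a coefficient for which, with probability at least $\frac12$,
\[
K\ge c\,\frac nm\,(1+\Lambda_2),
\]
where $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

Since $\Lambda_k\le\Lambda_2$, parts (a), (c), and (d) apply to every $k\ge2$. These bounds concern $\hat B$; no lower bound is claimed for $B_{\rm mult}$ or for standard BDDC.

\begin{proof}
In (a)--(c), implied constants may depend on everything except $\eta$.

(a) The $g_i$ are linearly dependent, so $g_o+\sum_{i\ne o}\beta_ig_i=0$ for some site $o$. Put $\kappa_o=\eta$. If $\theta<\frac12$, leave all other values equal to $1$. If $\theta>\frac12$, give the value $\eta^2$ to the other sites, to their links, and to both rails. By Lemma~\ref{lem:cluster}, $\Lambda_2$ is bounded.

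In $T_+$, let $v=1$ on the cell of site $o$ and $v=\beta_i(w_o/w_i)^\theta$ on the cell of site $i\ne o$. Let $v$ vanish at all other nodes of $T_+$ and on $T_-$. By \eqref{eq:test}, $v\in\tcE^h$ and $a(\Pi v,\Pi v)\ge\eta/2$.

If $\theta<\frac12$, the values at the sites $i\ne o$ are $O(\eta^\theta)$, so $\ta(v,v)=O(1+\eta^{2\theta})$. If $\theta>\frac12$, they are $O(\eta^{-\theta})$, so $\ta(v,v)=O(1+\eta^{2-2\theta})$. In both cases $\ta(v,v)=o(\eta)$.

(b) Since $\nu\ge4k-3$, there is a relation $\sum_{i\in I}\beta_ig_i=0$ with $1\le\#I\le4k-3$ and all $\beta_i\ne0$. After a change of sign, at most $2k-2$ of the $\beta_i$ are negative. Split their indices into sets $I_+$ and $I_-$ of size at most $k-1$.

For $i\in I$ and large $\eta$, choose $\kappa_i$ so that $w_i=\eta\beta_i^2$. In $T_\pm$, give the value $\eta$ to the rail and to the links of the sites in $I\setminus I_\pm$. Each side has at most $k$ clusters, so $\Lambda_k$ is bounded.

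In $T_+$, let $v=1$ on the cluster of the rail and $v=-1$ on the sites in $I_+$. In $T_-$, let $v=2$ on the sites in $I_-$. Let $v=0$ at all remaining nodes. Then $j_i=\sign\beta_i$ on $I$ and $j_i=0$ otherwise, so
\[
\sum_iw_i^{1/2}j_ig_i=\sqrt\eta\sum_{i\in I}\beta_ig_i=0.
\]
As $v$ is constant on each cluster, $\ta(v,v)=O(1)$. By \eqref{eq:test}, $K\to\infty$.

(c) Write cells as $(p,r,t)$, with $p$ the depth. Use only the sites with $4\le r,t\le\ell-3$ and $t\equiv4\pmod6$. There are $\lfloor(\ell-5)/2\rfloor\lfloor(\ell-1)/6\rfloor$ of them. So there is a relation $\sum_{i\in I}\beta_ig_i=0$ among them, with $I\ne\emptyset$ and all $\beta_i\ne0$. Again choose $w_i=\eta\beta_i^2$ on $I$.

Among the cells $(3,r,t)$ with $2\le t\le\ell-1$, form two combs:
\begin{align*}
\text{positive:}&\quad r=2,\quad\text{or}\quad t\equiv0\ (\mathrm{mod}\ 6)\text{ and }2\le r\le\ell-3;\\
\text{negative:}&\quad r=\ell-1,\quad\text{or}\quad t\equiv2\ (\mathrm{mod}\ 6)\text{ and }4\le r\le\ell-1.
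\end{align*}
Join each site $i\in I$, located at $(1,r,t)$, to the comb with the sign of $\beta_i$ through the cells $(2,r,t)$, $(3,r,t)$, and $(3,r,t+\sign\beta_i)$. Give the combs and these connecting cells the value $\eta$, on both sides of $F$.

Two cells of opposite signs differ by at least $2$ in a tangential index. Each side therefore has two clusters, and $\Lambda_2$ is bounded. Let $v=\pm1$ on the positive and negative clusters of $T_+$, and let $v=0$ at its other nodes and on $T_-$. The argument ends as in (b).

(d) Give all sites and both rails the value $\eta^2$. Give all links the value $\eta$, except that the link of one site $o$ in $T_+$ has the value $1$. The distribution of the selected constraints does not depend on $o$.

First, $\Lambda_2\le C\eta$ for $\eta\ge\eta_0(\ell)$, with $C$ absolute. To see this, let $v$ on $T=T_\pm$ vanish at one node of the rail and at one node of site $o$. Then $\eta^2v^2\le C_\ell E_T(v)$ on the rail and on site $o$, and $v^2\le C_\ell E_T(v)$ everywhere. At a site $i\ne o$, a path of two edges leads from each node on $F$ to the rail. So $\eta^2v^2\le C\eta E_i+C_\ell E_T(v)$ at these nodes, where $E_i$ is the energy of the site cell and its link. Summation gives $\|v\|_{\Gamma_T}^2\le(C\eta+C_\ell)E_T(v)$ on a subspace of codimension $2$. The other agglomerates do not depend on $\eta$, and the claim follows. Fix $\eta\ge\max\{\eta_0(\ell),\nu\}$.

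For $j\in\bbR^\nu$, let $v=j_i$ on the cell of site $i$ in $T_+$, and let $v=0$ at all other nodes of $T_+$ and on $T_-$. The constraints take the form $Pj=0$, for an orthogonal projection $P$ of rank at most $m$. Choose $o$ with $\mathbb EP_{oo}\le m/\nu$. With probability at least $\frac12$, $p:=P_{oo}\le2m/\nu<1$.

In that event, take $j=(I-P)e_o$. Then $|j|^2=j_o=1-p$, so $\sum_{i\ne o}j_i^2=p|j|^2$. Consequently,
\[
\ta(v,v)\le C(\eta p+1)|j|^2\le C\eta\frac m\nu|j|^2,\qquad a(\Pi v,\Pi v)\ge\tfrac12\eta^2|j|^2.
\]
Hence $K\ge c\eta\nu/m\ge c(n/m)(1+\Lambda_2)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

On planar disk-like agglomerates, the interface space of the condensed mortar preconditioner can be fixed once for all scalar coefficients, provided the moments are weighted by the square root of the diagonal. The coefficient then enters the bound only through the local eigenvalues that also limit adapted spaces, and these eigenvalues are never computed. In three dimensions no small fixed space has this property, but a random one has it with high probability for each coefficient. In both cases the worst-case cost of not inspecting the interior of the agglomerates is a factor $n/m$, up to one logarithm for fixed spaces.

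The results are theoretical, and no numerical comparison with adaptive methods has been made. It remains open whether that logarithm can be removed, whether a space as in Lemma~\ref{lem:univ} can be given explicitly, and whether dimension $O(k)$ is compatible with a loss bounded by a fixed power of $n$.

\end{document}
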